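# Constrained Bayesian Reinforcement Learning via Linear Programming inside a Finite State Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming solves constrained Bayesian reinforcement learning with a finite state controller whose nodes cover the belief space. The size of such a cover has an exponent that grows with the number of unknown parameters. We show that this growth is unnecessary in ergodic environments. For effective horizon $H$, we construct an $m$-node controller that meets every cost constraint in the true environment and has regret $\tilde O(\sqrt H+H/m)$. For every prior and almost all rewards and budgets, its Bayesian regret is $\tilde O(1+H/m^2)$. The nodes are the learner's entire memory, and the powers of $H$ and $m$ depend on neither the number of parameters nor the number of constraints. Both bounds are tight up to logarithmic factors. The main tool is an automaton with $\tilde O(1/\eta)$ states that samples from an $\eta$-accurate solution of a linear program whose coefficients it observes only through noise.

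## 1 Introduction

A reinforcement learning agent must often limit the harm it causes while it learns. Constrained Markov decision processes (CMDPs) express this requirement through budgets on expected costs [Altman, 1999]. Bayesian reinforcement learning (BRL) adds a prior over the unknown transitions, which turns learning into planning [Duff, 2002; Kim *et al.*, 2012].

Lee *et al.* [2017] solve this planning problem off-line. They restrict a linear program (LP) to finitely many beliefs and obtain a finite state controller that slips at random between nearby beliefs. Their work raises two questions. First, how large must the controller be? Their error bound requires a cover of the posteriors, and such covers grow exponentially with the number of unknown parameters. Second, can it be safe in the environment it actually faces? Their experiments measure costs in one true environment, but their constraints hold only on average over the prior.

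Existing guarantees do not settle the size question. Regret of order $\sqrt T$ is known for CMDPs in frequentist [Chen *et al.*, 2022] and Bayesian forms [Kalagarla *et al.*, 2023; Provodin *et al.*, 2024], as are logarithmic instance-dependent bounds [Jiang and Ye, 2024]. These learners store tables of statistics, so their number of memory configurations again has a dimension-dependent exponent. Finite-memory results cover hypothesis testing [Hellman and Cover, 1970], unconstrained bandits [Cover and Hellman, 1970; Liau *et al.*, 2018], and belief quantization in known POMDPs [Kutay *et al.*, 2026]. Constraints add a difficulty, because the optimal policy randomizes with probabilities that vary continuously with the unknown model. Estimating even one probability to root-mean-square error $\epsilon$ takes $\Omega(\epsilon^{-2})$ states [Leighton and Rivest, 1986].

In this paper, we show that $\tilde O(1/\epsilon)$ nodes nevertheless suffice to learn safely with loss $\tilde O(\epsilon)$ per step, for every $\epsilon\ge H^{-1/2}$. With $m$ nodes, the losses are as follows.

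| Constraints hold | Loss is measured | Loss | Theorem |
|---|---|---|---|
| on prior average | under a prior with bounded density | $\tilde O(1+H/m^2)$ | 1 |
| in every environment | in the worst environment | $\tilde O(\sqrt H+H/m)$ | 2 |
| in every environment | under any prior, for almost all rewards and budgets | $\tilde O(1+H/m^2)$ | 3 |

Theorem 4 gives matching lower bounds. In particular, $\frac12\log_2H\pm O(\log\log H)$ bits are necessary and sufficient for safe learning with regret $\tilde O(\sqrt H)$. This is about half the length of a single visit counter. The results are asymptotic in $H$, and the logarithmic factors depend on the size of the CMDP.

The controller never stores an accurate model or solution. It represents each real number by a subroutine that returns random signs with that mean, and it performs Gaussian elimination on these subroutines. This representation comes from Bernoulli factories [Keane and O'Brien, 1994; Mossel and Peres, 2005], as do linear amplification [Huber, 2016] and sampling by a race [Dughmi *et al.*, 2017]. Combinatorial factories round an unknown point of a known polytope [Niazadeh *et al.*, 2021]. Here the polytope itself is unknown and may be arbitrarily ill-conditioned.

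## 2 Background

A CMDP has finite sets $S$ and $A$, an initial state $s_0$, known rewards $R(s,a)\in[0,1]$, known costs $C_k(s,a)\in[0,1]$ for $k=1,\dots,K$, and a discount factor $\gamma$. The unknown environment is $\theta^{sas'}=\Pr(s'|s,a)$. Put $H=1/(1-\gamma)$, and write $V^\pi_R(\theta)$ and $V^\pi_{C_k}(\theta)$ for expected discounted totals. Budgets $c_k\in[0,1]$ are given per step, so the constraints are

$$V^\pi_{C_k}(\theta)\le Hc_k\qquad\forall k.\tag{1}$$

Let $V_R^*(\theta)$ be the largest value subject to (1) when $\theta$ is known. The *regret* of $\pi$ is $V_R^*(\theta)-V_R^\pi(\theta)$. Its average over the prior $b_0$ is the *Bayesian regret*.

An *$m$-node controller* consists of an initial distribution on $m$ nodes $v$, action probabilities $\pi(a|s,v)$, and update probabilities $W(v'|v,s,a,s')$. These are fixed off-line. The controller has no clock and no other memory.

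Let $\Theta_D$ contain the environments in which all expected hitting and return times between states are at most $D$, under every stationary policy. Each stationary $\pi$ then has unique long-run state-action frequencies $\mu^\pi$, and every state has frequency at least $1/D$. For $\tau\in(0,1]$, let $\Theta_{D,\tau}\subseteq\Theta_D$ contain the environments in which some stationary policy satisfies $C_k\cdot\mu^\pi\le c_k-\tau$ for all $k$. This policy is unknown and may depend on $\theta$. A controller is *safe* if (1) holds throughout $\Theta_{D,\tau}$.

We use the average-reward LP, with slack variables $z_k$ and the abbreviation $z_s=\sum_az_{sa}$:

$$\begin{aligned}g=\max_{z\ge0}\ &\sum_{s,a}R(s,a)z_{sa}\\ \text{s.t. }\ &z_{s'}-\sum_{s,a}\theta^{sas'}z_{sa}=0\quad\forall s'\ne s_0,\qquad \sum_{s,a}z_{sa}=1,\\ &\sum_{s,a}C_k(s,a)z_{sa}+z_k=c_k\quad\forall k.\end{aligned}\tag{2}$$

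We write it as $\max\{r\cdot z:Mz=\bar c,\ z\ge0\}$, where $M$ has $n=|S|+K$ rows. Let $Z$ be its feasible set and $Z_\delta=\{z\in Z:r\cdot z\ge g-\delta\}$. A *Slater point* is a point of $Z$ with all slacks at least $\tau$. The *margin* of an environment is

$$\Delta(\theta)=\sup\{\delta\in[0,1]:\text{some $n$ coordinates exceed $\delta$ throughout }Z_\delta\},$$

with $\sup\emptyset=0$.

We also need the Markov chain tree theorem (see [Leighton and Rivest, 1986]). For an irreducible finite chain $P$, let $\Gamma_s$ be the probability that independent transitions, one from each state other than $s$, form a tree directed toward $s$. Then the stationary distribution is $\Gamma_s/\Gamma$, where $\Gamma=\sum_s\Gamma_s$. Moreover, $\Gamma_s=\det(I-P_{-s})$, where $P_{-s}$ omits row and column $s$. In $\Theta_D$, the nonnegative matrix $(I-P_{-s})^{-1}$ has row sums at most $D$. Every stationary policy therefore satisfies

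$$D^{1-|S|}\le\Gamma(\pi)\le|S|.\tag{3}$$

**Conventions.** Constants may depend on $|S|,|A|,K,D,\tau$, and $\tilde O$ also hides a constant power of $\log H$. We assume that $H$ is sufficiently large and, in upper bounds, that $m$ exceeds a suitable power of $\log H$. Put $L=\lceil\ln^2H\rceil$. Unmarked norms are maximum norms. A *dyadic* number is one of $1,\frac12,\frac14,\dots$.

## 3 Linear Programming inside the Controller

### 3.1 Computing with Sources

A *source* for $v\in[-1,1]$ is a subroutine that returns a fresh random sign with mean $v$ on each call. Given known weights $w_{sa}\in(0,1]$, the environment supplies a *primitive source* for $w_{sa}\theta^{sas'}$. With probability $w_{sa}$, it waits until $(s,a)$ is next played and returns $+1$ if the successor is $s'$. In all other cases it returns a fair sign.

A *procedure* is a randomized finite automaton that calls sources. It has *complexity* $\kappa$ if it uses $\tilde O(\kappa)$ states, including those of its subroutines, and makes $\tilde O(\kappa^2)$ primitive calls. It may leave behind a *label*, which has $\tilde O(1)$ possible values. A number is *known* if the stored labels determine it. Procedures can run inside a controller, because the internal moves between two environment steps merge into one update $W$.

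All claims about procedures allow a *negligible* failure probability $H^{-\omega(1)}$, uniformly over the environment. For a claim about an output distribution, this means that the output can be coupled with one of exactly that distribution, with negligible probability of disagreement. In particular, a source with negligible bias can be treated as exact. We make only polynomially many calls in $H$, so the total failure probability and its effect on values remain negligible.

### 3.2 The Controller

The controller works in epochs with accuracies $\delta=1,\frac12,\dots,\epsilon$. It can afford to sample an action only as often as near-optimal policies use it. We therefore call $w$ a *$\delta$-envelope* if its coordinates lie in $[\delta,1]$, its slack coordinates equal $1$, and $z\le w$ for all $z\in Z_\delta$. Epoch $\delta$ uses such an envelope in its primitive sources.

Three procedures are constructed in Section 4.

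- $\mathrm{Null}(V,\eta)$ looks for a probability vector $\xi$ with $\|V\xi\|\le\eta$ and lets us draw from it (Lemma 4).
- $\mathrm{Query}(\delta',E)$ tests approximately whether some $z\in Z_{\delta'}$ and $x\in[0,1]^{S\times A}$ satisfy known linear conditions $E$. If so, it lets us draw pairs in proportion to $x$ (Lemma 6).
- $\mathrm{Round}(\omega,q)$ replaces a randomized policy by a random policy that has a short description and the same expected frequencies (Lemma 7).

For the last procedure, take floors $\omega_{sa}\ge0$ with $\omega_s=\sum_a\omega_{sa}\le\frac12$ and define

$$\pi_q(a|s)=\omega_{sa}+(1-\omega_s)\,q(a|s).$$

Round returns $\pi_f$, where $f$ is a deterministic policy. Put $\alpha=\tau/(8D|S||A|^2)$.

---

**Algorithm 1** Constrained BRL with $\tilde O(1/\epsilon)$ nodes

Start with $w=\mathbf 1$ and the uniform policy. In each epoch $\delta=1,\frac12,\dots,\epsilon$, follow the current policy until a timer rings. Meanwhile, compute as follows, with $\eta=\delta/L$.

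1. Let $B$ be the set of coordinates $j$ for which $\mathrm{Query}(\delta,\ z_j\le\delta)$ answers no.
2. If $|B|=n$, run $\mathrm{Null}(\frac12[M_B\operatorname{diag}(w_B),\,-\bar c],\ \eta)$. Let $q(a|s)\propto w_{sa}\xi_{sa}$, with $\xi_{sa}=0$ outside $B$, and draw $\mathrm{Round}(0,q)$. When the timer rings, *commit* to this policy forever.
3. Otherwise, for each $(s,a)$ find the largest dyadic $u\ge\delta/2$ for which $\mathrm{Query}(\delta/2,\ z_{sa}\ge u)$ answers yes. Set $w'_{sa}=\min\{1,2u\}$, or $w'_{sa}=\delta/2$ if there is no such $u$. Slack weights remain $1$.
4. Run $\mathrm{Query}(\delta,E)$, where $E$ requires $z_k\ge\tau\delta/3$ for all $k$ and $x_{sa}=z_{sa}-\alpha w'_{sa}z_s$ for all $(s,a)$. Let $q(a|s)\propto x_{sa}$ and draw $\mathrm{Round}(\alpha w',q)$. When the timer rings, adopt this policy and the weights $w'$.

After the last epoch, keep the current policy.

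---

The timer is a counter that advances with probability $1/t_\delta$ at each step, using its own coins, and rings at $L$. Here $t_\delta=\tilde O(\delta^{-2})$ is the running-time bound of Lemma 8. If the timer rings before the computation ends, the controller keeps its current policy forever.

## 4 Theoretical Analysis

We begin with two basic lemmas and with constraints that hold on prior average, for which sign tests suffice. We then construct the three procedures, prove the main theorem, and establish the lower bounds.

**Lemma 1.** *Let $\theta\in\Theta_{D,\tau}$.*

*(a) If $y\in\mathbb R_+^{S\times A}$ satisfies the flow equations of (2) and the equations $y_{sa}=\pi(a|s)y_s$ to within $\varrho$, then $\big\|y-\|y\|_1\mu^\pi\big\|=O(\varrho)$.*

*(b) For all $z\ge0$ and $\xi_0\ge0$, some $z'\in Z$ has $\|z-\xi_0z'\|=O(\|Mz-\xi_0\bar c\|)$.*

*(c) There is $p$ with $M^\top p\ge r$, $\bar c\cdot p=g$ and $\|p\|\le p_0$, for a constant $p_0$.*

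*(d) If a stationary $\pi$ is chosen at a stopping time $t_1$ and followed until a stopping time $t_2\le\infty$, then for $\|\phi\|\le1$,*

$$\mathbb E\sum_{t_1\le t<t_2}\gamma^t\big(\phi(s_t,a_t)-\phi\cdot\mu^\pi\big)=O(1).$$

*(e) $V_R^*(\theta)=Hg+O(1)$.*

*Proof.* Let $h(s)$ be the expected sum of $\phi-\phi\cdot\mu^\pi$ under $\pi$ from $s$ until the next visit to $s_0$. Then $\|h\|\le2D$, $h(s_0)=0$, and

$$\sum_a\pi(a|s)\phi(s,a)-\phi\cdot\mu^\pi=h(s)-(P_\pi h)(s).$$

Multiplying by $y_s$ and summing gives $\phi\cdot(y-\|y\|_1\mu^\pi)=O(\varrho)$ for every $\phi$, which is (a). The sum in (d) has the same expectation as $\sum\gamma^t(h(s_t)-h(s_{t+1}))$, which is $O(D)$ by summation by parts.

For (b), let $\varrho=\|Mz-\xi_0\bar c\|$, and let $\pi$ satisfy $z_{sa}=\pi(a|s)z_s$. Extend $\mu^\pi$ to $z''$ by the slacks $c_k-C_k\cdot\mu^\pi$. Part (a) gives $\|z-\xi_0z''\|=O(\varrho)$, which settles the case $\xi_0=0$. Otherwise the slacks of $z''$ are at least $-O(\varrho/\xi_0)$. Mixing in a Slater point with weight $\min\{1,O(\varrho/\xi_0)\}$ gives $z'$.

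By (b), $\max_{z\ge0}(r\cdot z-p_0\|Mz-\bar c\|)=g$ for a constant $p_0$. LP duality for this problem gives (c).

For (e), the normalized discounted occupancy of any policy satisfies the flow equations to within $1/H$, so (b) gives the upper bound. For the lower bound, mix an optimum of (2) with a Slater point of weight $O(1/H)$ and apply (d). □

**Lemma 2.** *Suppose we have a bounded number of sources of complexity $\kappa$, one of them for $v$. Let $\rho\in(0,1]$ and $1\le P=\tilde O(1)$ be known.*

*(a) Products have sources of complexity $\kappa$. So do known affine combinations whose coefficients have absolute sum at most $1$.*

*(b) If $|v|\le\rho$, then $v/(2L\rho)$ has a source of complexity $\kappa/\rho$.*

*(c) If $|v|\le\rho$, then $v$ can be estimated to within $\rho/P$ with complexity $\kappa/\rho$. In particular, we can either certify $|v|\le\rho/2$, or certify $|v|\ge\rho/4$ and find the sign of $v$.*

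*(d) If $v\ge1/P$, then with complexity $\kappa$ we can toss a coin of success probability $v$, and obtain a source for $1/(vPL)$.*

*Proof.* For (a), multiply independent signs, or choose one term at random.

For (b), add up calls to the source, stopping after each with probability $\rho^2$. The sum $X$ has mean $v/\rho^2$. Except with probability $e^{-\Omega(L)}$, there are at most $L/\rho^2$ calls and, by Hoeffding's maximal inequality, all partial sums lie in $[-2L/\rho,2L/\rho]$. Store only the sum, confined to this range, and return a sign with mean $X\rho/(2L)$.

For (c), average $\tilde O(1)$ calls to the source of (b). Accuracy $\rho/8$ gives the dichotomy.

For (d), the average of $\lceil LP^2\rceil$ calls is positive except with negligible probability. Use it as the success probability of the coin. The number of tosses until the first success has mean $1/v$, and exceeds $PL$ with negligible probability. Divide it by $PL$ and return a sign with that mean. □

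The *free parameters* $\theta_1,\dots,\theta_d$ are the unknown transition probabilities, with one omitted from each unknown row. A product of Dirichlet distributions with parameters at least $1$, conditioned on $\Theta_D$, gives them a bounded density.

**Theorem 1.** *Let $b_0$ be supported on $\Theta_D$, and suppose some policy has $\mathbb E_{b_0}V_{C_k}\le H(c_k-\tau)$ for all $k$. Let $V^*$ be the Bayes-optimal value subject to $\mathbb E_{b_0}V_{C_k}\le Hc_k$. Some $m$-node controller meets these constraints and has value at least $V^*-\beta$, where $\beta=\tilde O(\sqrt H+H/m)$. If the free parameters have a density bounded by a constant, then $\beta=\tilde O(1+H/m^2)$.*

*Proof.* First let $K=0$, with rewards bounded by a constant. For a deterministic $f$, let $M_f$ consist of its columns. For a pair $j$ outside $f$, let $A_{fj}=r_j-r_f^\top M_f^{-1}M_j$. Then

$$r\cdot z-r\cdot\mu^f=\sum_jz_jA_{fj}\qquad\forall z\in Z.\tag{4}$$

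Expansion along the normalization row gives $\det M_f=\pm\Gamma(f)$, with a sign independent of $\theta$. Up to that sign, $\Gamma(f)A_{fj}$ is the determinant of $M_f$ bordered by column $j$ and the reward row. It is thus a polynomial with bounded coefficients, affine in each free parameter, that involves only the transitions of $f$ and $j$.

Discard the polynomials that vanish identically. Divide each of the others by the absolute sum of its coefficients to obtain $\psi_{fj}$. By (3), $A_{fj}$ has the sign of $\psi_{fj}$ and $|A_{fj}|=O(|\psi_{fj}|)$. Lemma 2(a) gives sources for the $\psi_{fj}$, using weights $w=\mathbf 1$.

The controller runs policy iteration. At $f$, all remaining pairs $j$ start as undecided. In round $\delta=1,\frac12,\dots,\epsilon$, it plays uniformly among the actions of $f$ and the undecided actions. It applies Lemma 2(c) with $\rho=\delta$ to each undecided $\psi_{fj}$. A negative sign removes $j$. A positive sign switches $f$ to use $j$ and restarts at $\delta=1$. When nothing is undecided, or after round $\epsilon$, it plays $f$ forever. This takes $\tilde O(1/\epsilon)$ nodes.

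Each switch strictly improves $f$, so there are $O(1)$ switches. In round $\delta$, undecided pairs have $|\psi_{fj}|\le\delta$ and all others have $A_{fj}\le0$. By (4), the policy being played loses $O(\delta)$ per step, and the round lasts $\tilde O(\delta^{-2})$ steps. Put $\psi_*=\min_{f,j}|\psi_{fj}(\theta)|$, or $\psi_*=1$ if no polynomial remains. Lemma 1(d,e) bounds the regret by

$$\tilde O\big(1/(\psi_*+\epsilon)\big)+O(H\epsilon)\,\mathbf 1[\psi_*\le\epsilon].\tag{5}$$

For $y\le1$, the set $\{|\psi_{fj}|\le y\}\subseteq[0,1]^d$ has volume $O(y\log^d(2/y))$. To see this, write the polynomial as $\psi_0+\theta_1\psi_1$. The section in $\theta_1$ has length at most $\min\{1,4y/\max(|\psi_0|,|\psi_1|)\}$. One of $\psi_0,\psi_1$ retains a coefficient of size at least $2^{-d}$, so the claim follows by induction on the number of variables and integration.

Under a bounded density, the mean of (5) is therefore $\tilde O(1+H\epsilon^2)$. Choose the smallest dyadic $\epsilon\ge H^{-1/2}$ that fits in $m$ nodes. This gives both values of $\beta$, uniformly over bounded rewards.

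Now let $K\ge1$. Let $Y$ be the convex hull of the vectors $(v_R,v_C)$ of prior-averaged values of controllers with $\lfloor m/(K+2)\rfloor$ nodes. This set is compact. For each $\lambda\ge0$ with $\|\lambda\|_1\le2/\tau$, the case $K=0$ with reward $R-\lambda\cdot C$ gives

$$\max_{v\in Y}\big[v_R-\lambda\cdot(v_C-Hc)\big]\ge V^*-O(\beta).$$

By the minimax theorem, some $v\in Y$ has $v_R-2e/\tau\ge V^*-O(\beta)$, where $e=\max_k(v_{C_k}-Hc_k)^+$. Mixing in the strictly feasible policy with weight $e/(e+\tau H)$ shows that $V^*\ge v_R-e/\tau$. Hence $e=O(\beta)$ and $v_R\ge V^*-O(\beta)$.

The same argument for budgets $c_k-\tau/2$ gives a point of $Y$ with costs at most $H(c_k-\tau/4)$. Mixing it into $v$ with weight $O(\beta/H)$ restores feasibility. By Carathéodory's theorem the result is a mixture of $K+2$ controllers, which is an $m$-node controller. □

Safety in every environment needs more than signs, since the randomization must now depend on $\theta$. The next lemma is the reason a small memory still suffices. Its counters are nested, but their ranges multiply to only $\tilde O(1/\eta)$. All matrices below have bounded size, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

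**Lemma 3.** *Let the entries of $V\in[-1,1]^{k\times k}$ have sources of complexity $\kappa$, and let $\eta\in(0,1]$. A procedure of complexity $\kappa/\eta$ finds a known $U>0$ and a source of complexity $\kappa/\eta$ for $\det V/U$, where*

$$|\det V|\le U\le\tilde O\Big(\prod_{i=1}^k(\sigma_i(V)+\eta)\Big).$$

*Proof.* We use induction on $k$, with $U=1$ for $k=0$. Start with $\rho=1$. While $\rho\ge2\eta$, apply Lemma 2(c) to all entries. Halve $\rho$ if all are certified to be at most $\rho/2$ in size, and stop otherwise. At the end $\rho\ge\eta$ and all entries have size at most $\rho$. Thus $X=V/(2L\rho)$ has sources of complexity $\kappa/\rho$.

If $\rho<2\eta$, the Leibniz formula gives a source for $\det X/k!$. Take $U=k!(2L\rho)^k=\tilde O(\eta^k)$.

Otherwise we have found an entry of known sign and size at least $\rho/4$. After permuting rows and columns, which changes the determinant by a known sign, it is $v_{11}$. Let $V'=(v_{ij}-v_{i1}v_{1j}/v_{11})_{i,j>1}$ be the Schur complement. As $|x_{11}|\ge1/(8L)$, Lemma 2(d) gives a source for $1/(8L^2x_{11})$. Lemma 2(a) then gives sources of complexity $\kappa/\rho$ for $Y=V'/(32L^3\rho)$.

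Apply the induction hypothesis to $Y$ with accuracy $\eta/\rho$, obtaining $U'$. The complexity is

$$(\kappa/\rho)\big/(\eta/\rho)=\kappa/\eta.$$

The product $x_{11}\cdot\det Y/U'$ equals $\det V/U$, where

$$U=2L\rho\,(32L^3\rho)^{k-1}U'=\tilde O\Big(|v_{11}|\prod_{i<k}(\sigma_i(V')+\eta)\Big).$$

Finally, $V=E\operatorname{diag}(v_{11},V')E'$, where the elimination matrices $E,E'$ and their inverses have entries of size at most $4$. The singular values of $V$ and $\operatorname{diag}(v_{11},V')$ therefore agree up to constant factors. □

**Lemma 4 (Null).** *Let the entries of $V$ have sources of complexity $1$, and let $\eta\in(0,1]$. A procedure of complexity $1/\eta$ answers yes or no, with the following properties.*

*(a) It answers yes if $V\xi=0$ for some probability vector $\xi$.*

*(b) After yes, its label and $V$ determine a probability vector $\xi$ with $\|V\xi\|\le\eta$. Independent draws from $\xi$ have complexity $1/\eta$ each.*

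*(c) If this $\xi$ has more nonzero coordinates than $V$ has rows, then $V\xi=0$.*

*Proof.* Let $V$ have $\ell$ columns. Let $P\ge1$ bound the factor hidden in Lemma 3, and put $P'=2^\ell P$ and $\eta_0=\eta/(PP'L)$.

Examine each pair of a row set $I$ and a column set $J$ with $|J|=|I|+1$. Let $\chi_j=\pm\det V_{I,J\setminus j}$ be the Cramer vector, so that $V_{I,J}\chi=0$. Apply Lemma 3 with accuracy $\eta_0$ to obtain scales $U_j$ for the $\chi_j$, and scales $U^{(i)}$ for $\det V_{I\cup i,J}$, $i\notin I$. Estimate each $\chi_j/U_j$ to within $1/(4P')$. Accept the pair if the estimates share one sign, all have size at least $3/(4P')$, and

$$U^{(i)}\le\frac{\eta}{2P'}\sum_{j\in J}U_j\qquad\forall i\notin I.\tag{6}$$

Answer yes at the first accepted pair, and no if there is none.

For an accepted pair, $\chi$ has one sign and $|\chi_j|\ge U_j/(2P')$. Put $\xi_j=|\chi_j|/\|\chi\|_1$ on $J$ and zero elsewhere. The rows in $I$ vanish on $\xi$, which proves (c). For $i\notin I$,

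$$|(V\xi)_i|=|\det V_{I\cup i,J}|/\|\chi\|_1\le\eta$$

by (6). To draw from $\xi$, propose $j$ in proportion to $U_j$ and accept it with probability $|\chi_j|/U_j$, using Lemma 2(d). Since $\tilde O(1)$ proposals suffice, (b) follows.

For (a), we find a pair that must be accepted. Let $\Lambda\ge1$ be a constant fixed below. For nonempty $J$, let $\nu(J)$ be the minimum of $\|V\xi\|$ over probability vectors supported in $J$. Choose $J$ of least cardinality with

$$\nu(J)\le\zeta:=(3\Lambda)^{\ell-|J|}\eta_0.$$

The full column set qualifies, so $J$ exists. Every nonempty proper subset of $J$ has $\nu>3\Lambda\zeta$. Write $V_J$ for the columns in $J$.

*Claim: if $\|u\|_1=1$ and $\|V_Ju\|\le\Lambda\zeta$, then the coordinates of $u$ are nonzero and share one sign.*

We may assume $\sum_ju_j\ge0$. If $u\ge0$ has a zero coordinate, it contradicts the choice of $J$ directly. Suppose instead that $u$ has a negative coordinate. Let $\xi$ attain $\nu(J)$, and take the largest $\beta\ge0$ with $\xi+\beta u\ge0$. This vector has a zero coordinate and total mass $N=1+\beta\sum_ju_j\ge1$. Since $\beta\|u^-\|_1\le1$,

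$$\beta=\beta\Big(\sum_ju_j+2\|u^-\|_1\Big)\le2N.$$

After normalization its residual is at most $\zeta+2\Lambda\zeta\le3\Lambda\zeta$. This contradiction proves the claim.

Put $k=|J|-1$ and $\sigma_i=\sigma_i(V_J)$, padding with zeros if necessary. By the claim, the kernel of $V_J$ has dimension at most one, so its rank is at least $k$. Also $\sigma_{k+1}=O(\zeta)$, because $\nu(J)\le\zeta$.

Following the maximal-volume principle [Goreinov and Tyrtyshnikov, 2001], choose $k$ rows $I$ of $V_J$ that span the largest $k$-dimensional volume. Empty products and volumes equal $1$. By the Cauchy–Binet formula, this volume is $\|\chi\|_2=\Omega(\sigma_1\cdots\sigma_k)$. The distance of another row $i$ from their span is

$$|\det V_{I\cup i,J}|/\|\chi\|_2\le\sigma_1\cdots\sigma_{k+1}/\|\chi\|_2=O(\zeta).$$

Its projection on that span has coefficients of size at most $1$, since otherwise an exchange of rows would increase the volume. Consequently,

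$$\|V_Ju\|\le k\|V_{I,J}u\|+O(\zeta)\|u\|_1,$$

where the constant depends only on the size of $V$. We can therefore fix $\Lambda$ so that the claim applies whenever $\|u\|_1=1$ and $\|V_{I,J}u\|\le\zeta$.

Taking $u\propto\chi$ shows that $\chi$ has one sign. Taking $u$ with $u_j=0$ shows that every singular value of $V_{I,J\setminus j}$ is at least $\zeta\ge\eta_0$. Thus $U_j\le P'|\chi_j|$, and the sign test passes. It also follows that $\sigma_1,\dots,\sigma_k\ge\eta_0$, so

$$U^{(i)}\le P\prod_{l\le k+1}(\sigma_l+\eta_0)=O(P\zeta\|\chi\|_2)=O\Big(P\eta_0\sum_jU_j\Big).$$

By the choice of $\eta_0$, this implies (6) for large $H$. □

We next apply Lemma 4 to LP (2) with its columns scaled by an envelope. The following lemma shows that this scaling creates no spurious solutions. The symbol $\circ$ denotes the coordinatewise product.

**Lemma 5.** *Let $w$ be a $\delta$-envelope, $\xi\ge0$, $\xi_0\ge0$ and $z=w\circ\xi$. If $\|Mz-\xi_0\bar c\|\le\varrho$ and $r\cdot z\ge\xi_0(g-\delta)-\varrho$, then $\|\xi\|=O(\xi_0+\varrho/\delta)$.*

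*Proof.* Take $z'$ from Lemma 1(b) and put $e=g-r\cdot z'$. Then $\xi_0e\le\xi_0\delta+O(\varrho)$. The mixture with weight $\delta/(\delta+e)$ on $z'$ and the rest on an optimum lies in $Z_\delta$. Hence $z'\le(1+e/\delta)w$, and

$$\xi_j\le\xi_0(1+e/\delta)+O(\varrho)/w_j\le2\xi_0+O(\varrho/\delta).\qquad\square$$

**Lemma 6 (Query).** *Let $w$ be a $\delta$-envelope, $0\le\delta'\le\delta$ and $\eta=\delta/L$. Let $E$ be a bounded number of known affine conditions on $(z,x)$ with bounded coefficients. A procedure of complexity $1/\delta$ has the following properties.*

*(a) It answers yes if some $z\in Z_{\delta'}$ and $x\in[0,1]^{S\times A}$ satisfy $E$.*

*(b) After yes, some $z\in Z_{\delta'+O(\eta)}$ and $x\ge0$ satisfy $E$ to within $O(\eta)$. We can then run independent trials of complexity $1/\delta$ that return $(s,a)$ with probability $\xi_0x_{sa}$, where $\xi_0=\Omega(1)$.*

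*Proof.* Use nonnegative unknowns $\xi,\xi_0,x,p'$, and abbreviate $z=w\circ\xi$ and $p=p'-p_0\xi_0\mathbf 1$. Consider the homogeneous primal-dual system

$$\begin{gathered}Mz=\xi_0\bar c,\qquad w_j(M_j\cdot p-\xi_0r_j)\ge0\quad\forall j,\qquad r\cdot z\ge\bar c\cdot p-\delta'\xi_0,\\ p'\le2p_0\xi_0\mathbf 1,\qquad x\le\xi_0\mathbf 1,\end{gathered}$$

together with $E$, whose constant terms are multiplied by $\xi_0$. Add a slack variable to each inequality. The environment enters the coefficients only affinely, through the products $w_{sa}\theta^{sas'}$. After division by a constant, the coefficients therefore have sources of complexity $1$. Apply Lemma 4 with accuracy $\eta$.

Under the hypothesis of (a), Lemma 1(c) gives an exact solution with $\xi_0=1$. Normalizing it proves (a).

After yes, we have a probability vector that satisfies the system to within $O(\eta)$. Let $z^*$ be an optimum of (2). Multiply the $j$th dual inequality by $z_j^*/w_j\le1$ and sum. This gives $\bar c\cdot p\ge\xi_0g-O(\eta)$, and so

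$$r\cdot z\ge\xi_0(g-\delta')-O(\eta).$$

Lemma 5 yields $\|\xi\|=O(\xi_0+1/L)$. The system then gives the same bound for $x$, $p'$ and all slack variables. Since the coordinates sum to $1$, we conclude that $\xi_0=\Omega(1)$. Divide $z$ and $x$ by $\xi_0$, and move $z$ into $Z$ by Lemma 1(b). A trial is a draw from Lemma 4(b), reported only if it is a coordinate of $x$. □

The use of random trees in the next lemma follows Lovász and Winkler [1995].

**Lemma 7 (Round).** *Given known floors $\omega$, we can use $\tilde O(1)$ draws from the distributions $q(\cdot|s)$, $\tilde O(1)$ observed transitions, and a factor $\tilde O(1)$ of extra states to draw a deterministic $f$ with $\mathbb E\mu^{\pi_f}=\mu^{\pi_q}$.*

*Proof.* Propose $f$ by drawing $f(s)\sim q(\cdot|s)$ independently. The quantity $\Gamma(\pi)\mu^\pi_{sa}=\Gamma_s(\pi)\pi(a|s)$ is affine in each $\pi(\cdot|s')$ separately. Hence

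$$\mathbb E\big[\Gamma(\pi_f)\mu^{\pi_f}\big]=\Gamma(\pi_q)\mu^{\pi_q},\qquad\mathbb E\,\Gamma(\pi_f)=\Gamma(\pi_q).$$

It therefore suffices to accept $f$ with probability $\Gamma(\pi_f)/|S|$. To do so, choose a uniform root. For every other state $s$, draw $a\sim\pi_f(\cdot|s)$ and wait for a transition from $(s,a)$. Accept if these transitions form a tree directed toward the root. By (3), $O(L)$ proposals suffice. □

**Lemma 8.** *Suppose epoch $\delta$ starts with a $\delta$-envelope $w$ and a policy satisfying $\pi(a|s)\ge\alpha w_{sa}$. Its computation uses $\tilde O(1/\delta)$ states and ends within $t_\delta=\tilde O(\delta^{-2})$ steps. Moreover, with expectations taken over the call to Round:*

*(a) If it commits, the expected frequencies of the new policy are optimal for (2). It commits whenever $\Delta(\theta)>2\delta$.*

*(b) Otherwise $w'$ is a $\delta/2$-envelope and the new policy has floors $\alpha w'$. Its expected frequencies have costs at most $c_k$ and reward at least $g-2\delta$.*

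*Proof.* (a) By Lemma 6(a), each $j\in B$ has $z_j>\delta$ throughout $Z_\delta$. So $B$ lies in the support of an optimal vertex $z^*$, and $|B|\le n$. If $\Delta>2\delta$, some $n$ coordinates exceed $2\delta$ throughout $Z_{2\delta}$. Lemma 6(b) forces the answer no for each of them, so $|B|=n$.

Whenever $|B|=n$, the set $B$ is the support of $z^*$ and $M_B$ is invertible. Null then answers yes, with a vector $(\xi,\xi_0)$. Put $z=w\circ\xi$. Complementary slackness gives $r\cdot z=p\cdot Mz=\xi_0g+O(\eta)$, so Lemma 5 gives $\xi_0=\Omega(1)$.

If $\xi_j=0$ for some $j\in B$, Lemma 1(b) produces $z'\in Z_{O(\eta)}$ with $z'_j=O(\eta)$, contradicting $j\in B$. Thus all $n+1$ coordinates are positive, and Lemma 4(c) gives $z=\xi_0z^*$ exactly. To draw from $q(\cdot|s)$, draw an index and, if it is a pair $(s,a)$, keep it with probability $w_{sa}$. Each attempt succeeds with probability $\xi_0z_s^*=\Omega(1)$. Lemma 7 completes (a).

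(b) Let $z\in Z_{\delta/2}$. If $z_{sa}\ge\delta/2$, the largest dyadic $u\le z_{sa}$ receives the answer yes. Hence $z\le w'$ in all cases, and $w'$ is a $\delta/2$-envelope.

Next, each pair $(s,a)$ has a point of $Z_{2\delta/3}$ whose $(s,a)$ coordinate is at least $\tau w'_{sa}/(4D|A|)$. If one of its queries answered yes, Lemma 6(b) supplies a point with coordinate at least $u-O(\eta)\ge w'_{sa}/4$. Otherwise, mix the frequencies of a Slater point with those of the uniform policy, giving the latter weight $\tau$. The result is feasible and has all frequencies at least $\tau/(D|A|)$. Mixing it with weight $\delta/2$ into an optimum gives the required point.

Average these $|S||A|$ points and mix in a Slater point with weight $\delta/3$. The result lies in $Z_\delta$, has slacks at least $\tau\delta/3$, and satisfies $z_{sa}\ge\alpha w'_{sa}\ge\alpha w'_{sa}z_s$. The query in step 4 therefore answers yes.

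Let $(z,x)$ be given by Lemma 6(b) for this query, and put $\omega=\alpha w'$. Then

$$\sum_ax_{sa}=(1-\omega_s)z_s+O(\eta)=\Omega(1).$$

So $O(L)$ trials give a draw from $q(\cdot|s)$, and $z_{sa}=\pi_q(a|s)z_s+O(\eta)$. By Lemma 1(a), $\mu^{\pi_q}$ is within $O(\eta)$ of the frequencies $z$. Since $\eta=\delta/L$, its costs are at most $c_k$ and its reward is at least $g-2\delta$. Lemma 7 completes (b).

It remains to count resources. The epoch runs $\tilde O(1)$ procedures of complexity $1/\delta$ in sequence. Between them it retains a bounded number of labels, dyadic weights, deterministic policies, and counters of range $\tilde O(1)$. This gives the state bound.

There are $\tilde O(\delta^{-2})$ primitive calls. By a Chernoff bound, they and Round cause $\tilde O(w_{sa}\delta^{-2})$ waits for $(s,a)$. From any state, a wait has expected length $O(1/w_{sa})$. Repeated use of Markov's inequality bounds it by $O(L/w_{sa})$, except with negligible probability. The total time is $\tilde O(\delta^{-2})$. □

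We can now prove the main result.

**Theorem 2.** *For every dyadic $\epsilon\ge H^{-1/2}$, there is a safe controller with $\tilde O(1/\epsilon)$ nodes whose regret in each $\theta\in\Theta_{D,\tau}$ is at most*

$$\tilde O\Big(\frac1{\Delta(\theta)+\epsilon}\Big)+2H\epsilon\,\mathbf 1[\Delta(\theta)\le2\epsilon].\tag{7}$$

*In particular, for all rewards, costs and budgets, some safe $m$-node controller has regret $\tilde O(\sqrt H+H/m)$ throughout $\Theta_{D,\tau}$.*

*Proof.* Lemma 8 applies inductively to all epochs of Algorithm 1 and gives the node count. A timer rings within $t_\delta$ steps with probability at most $1/L!$, which is negligible.

Generate the transitions that the computation waits for from separate i.i.d. lists, one per pair $(s,a)$. Let $\pi_0,\pi_1,\dots$ be the policies the computation would produce with unlimited time, repeating a policy once it commits. This sequence depends only on the lists and the computation's coins, so it is independent of the timers. It equals the executed sequence except with negligible probability.

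Let the timers continue notionally after commitment. They divide time into $O(\log H)$ periods, the last of which is infinite. Let $T_i$ be the expected discounted length of period $i$, so that $\sum_iT_i=H$. Lemma 1(d) and independence give, for $\phi=R$ or $\phi=C_k$,

$$V_\phi(\theta)=\sum_iT_i\;\phi\cdot\mathbb E\mu^{\pi_i}+O(\log H).$$

The first period has $T_0=\tilde O(1)$. By Lemma 8, all later periods have expected costs at most $c_k$. Hence $V_{C_k}\le Hc_k+\beta$ for some $\beta=\tilde O(1)$.

The period after epoch $\delta$ loses nothing if $\Delta>2\delta$, and at most $2\delta$ per step otherwise. Unless it is the last period, it has $T_i=\tilde O(\delta^{-2})$. Summing over dyadic $\delta\ge\max\{\epsilon,\Delta/2\}$ gives the first term of (7), and the last period gives the second. Lemma 1(e) lets us replace $Hg$ by $V_R^*$.

To remove the excess cost, build a second copy of the algorithm for budgets $c_k-\tau/2$ and slack $\tau/2$. Enlarge $\beta$ to cover both copies, and start in the second with probability $2\beta/(\tau H)$. Every cost is then at most $Hc_k$, and the regret increases by at most $2\beta/\tau$.

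For the last assertion, take the smallest admissible $\epsilon$ that fits in $m$ nodes. Then $1/\epsilon\le\sqrt H$ and $\epsilon=\tilde O(H^{-1/2}+1/m)$. □

This controller does not use the prior. Its Bayesian regret is small because small margins are rare. The proof uses an isolation argument in the style of Beier and Vöcking [2006].

**Theorem 3.** *Fix any prior $b_0$ and any costs. For Lebesgue-almost every $(R,c)$ for which $b_0$ is supported on $\Theta_{D,\tau}$, the $m$-node controller of Theorem 2 has Bayesian regret $\tilde O(1+H/m^2)$. The constant may depend on the instance.*

*Proof.* Fix $\theta\in\Theta_D$, and consider only budgets $c$ for which it has slack $\tau$. Let $u(c)$ be the minimum, over $z\in Z$, of the $n$th largest coordinate of $z$. We first show that

$$\operatorname{vol}\{c:u(c)\le y\}=O(y).\tag{8}$$

We may assume $y<1/(D|A|)$. If $u(c)\le y$, some $z\in Z$ exceeds $y$ on a set $B$ of at most $n-1$ coordinates, and $B$ contains an action for every state. Set the other coordinates to zero and apply Lemma 1(a). This puts $c$ within $O(y)$ of a vector $(C_k\cdot\mu+z'_k)_k$, where the stationary frequencies $\mu$ and the slacks $z'_k$ are supported on $B$.

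The flow and normalization equations have rank $|S|$ on $B$, because $B$ contains a deterministic policy. These vectors therefore lie in an affine space of dimension at most $|B|-|S|\le K-1$ that does not depend on $c$. A union bound over $B$ proves (8). For $K=0$ no such $B$ exists.

Now suppose $u=u(c)>2y$. Every vertex of $Z$ has exactly $n$ positive coordinates, each at least $u$. Distinct vertices have distinct supports, so they differ by at least $u$ in some coordinate. Since the costs lie in $[0,1]$, their frequencies are at $\ell_1$ distance at least $u$. The rewards $R$ that give two vertices values within $2y$ of each other thus have volume $O(y/u)$.

For all other $R$, each point of $Z_y$ is a mixture of vertices with weight at least $\frac12$ on the optimal one. It follows that $\Delta\ge y$. Integrating with (8) gives

$$\operatorname{vol}\{(R,c):\theta\in\Theta_{D,\tau},\ \Delta(\theta)<y\}=O(y\log(2/y)),$$

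uniformly in $\theta$. By Fubini's theorem,

$$\sum_{i\ge1}2^ii^{-3}\,b_0\big(\theta\in\Theta_{D,\tau},\ \Delta(\theta)<2^{-i}\big)$$

has a finite integral over $(R,c)$, so it is finite almost everywhere. For such $(R,c)$ we have $b_0(\Delta\le y)=O(y\log^3(2/y))$ for $y\le1$. The mean of (7) is then $\tilde O(1+H\epsilon^2)$. □

For the lower bound, let $\theta$ range over a relatively open neighborhood of $\theta^\circ$ in an affine family. Assume that this neighborhood lies in $\Theta_{D,\tau}$ and that the transition supports are constant on it. Call $\theta^\circ$ a *regular tie* if, at $\theta^\circ$:

- every vertex of $Z$ has $n$ positive coordinates;
- exactly two vertices are optimal;
- the difference $\psi(\theta)$ of their values has nonzero gradient along the family.

The first condition ensures that the feasible bases are locally constant and that the vertices vary smoothly, so $\psi$ is well defined. The use of the tree theorem below follows Leighton and Rivest [1986].

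**Theorem 4.** *If there is a regular tie, every safe $m$-node controller has worst-case regret $\Omega(\sqrt H+H/m)$. If also $b_0$ is supported on $\Theta_{D,\tau}$ and has a density on the family that is bounded below near the tie, the Bayesian regret is $\Omega(1+H/m^2)$. The constants may depend on the instance.*

*Proof.* Let $y(\theta)$ be the controller's normalized discounted state-action occupancy. Near $\theta^\circ$,

$$\|y(\theta)-y(\theta')\|=O\big(\min\{m,\sqrt H\}\,\|\theta-\theta'\|\big).\tag{9}$$

For the factor $m$, consider the chain on reachable node-state pairs that restarts with probability $1-\gamma$. Its stationary distribution is the discounted occupancy of these pairs. By the tree theorem, each coordinate is a ratio of polynomials in $\theta$ with nonnegative coefficients and degree less than $m|S|$. Positive transition probabilities change by factors $1+O(\|\theta-\theta'\|)$, which gives the bound.

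For the factor $\sqrt H$, the laws of the first $t$ transitions have relative entropy $O(t\|\theta-\theta'\|^2)$. Apply Pinsker's inequality and average over $t$ with weights $(1-\gamma)\gamma^t$.

Let $z^*(\theta)$ denote the optimal frequencies when $\psi(\theta)\neq0$. Near the tie, every other vertex loses at least $|\psi(\theta)|$. By safety and Lemma 1(b), $y(\theta)$ is within $O(1/H)$ of feasible frequencies. Writing these as a mixture of vertices and using Lemma 1(e), we obtain

$$\operatorname{Regret}(\theta)\ge\Omega\big(H\,|\psi(\theta)|\,\|y(\theta)-z^*(\theta)\|\big)-O(1).\tag{10}$$

Let $h=h_0/\min\{m,\sqrt H\}$ for a small constant $h_0$. Within a small fixed ball around $\theta^\circ$, the set $\{-2h\le\psi\le-h\}$ has volume $\Omega(h)$. A translation of length $O(h)$ along $\nabla\psi(\theta^\circ)$ maps each of its points $\theta$ to a point $\theta'$ with $\psi(\theta')\ge h$.

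The optima at $\theta$ and $\theta'$ differ by $\Omega(1)$, while by (9) the occupancies differ by $O(h_0)$. For small $h_0$, (10) shows that the two regrets sum to $\Omega(Hh)-O(1)=\Omega(Hh)$. This is the worst-case bound. A safe controller has nonnegative regret in every environment, so integration gives Bayesian regret $\Omega(Hh^2)$. □

## 5 An Example

Regular ties occur in very small domains. Take states $\{0,1\}$ and actions $\{1,2\}$. All transitions are uniform, except that $(0,2)$ leads to state $1$ with probability $\theta$, which is uniform on $[\frac14,\frac34]$. Let $R(0,\cdot)=0$, $R(1,1)=\frac12$ and $R(1,2)=1$. The pair $(1,2)$ has cost $1$, all other pairs have cost $0$, and the budget is $\frac18$. We may take $D=4$ and $\tau=\frac18$.

At $\theta=\frac12$, a vertex is determined by the action in state $0$ and by $z_{12}\in\{0,\frac18\}$. Each of the four vertices has $n=3$ positive coordinates. The two with $z_{12}=\frac18$ are optimal, and their values differ by $\theta/(2\theta+1)-\frac14$. This is a regular tie at which the constraint binds. By the implicit function theorem, a regular tie persists under small changes of $(R,c)$. Theorems 2 and 3 are therefore tight up to logarithmic factors on a set of instances of positive measure.

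The tie remains regular when the constraint is deleted. In that case (5) shows that the Bayes-optimal value is within $\tilde O(1)$ of $\mathbb E_{b_0}V_R^*(\theta)$. Every $m$-node controller thus falls short of the Bayes-optimal value by $\Omega(H/m^2)-\tilde O(1)$, matching Theorem 1.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, how the loss of a constrained learner depends on its total number of nodes. In ergodic environments, neither the number of unknown parameters nor the number of constraints affects the exponents. The constraints can also be enforced in every environment, without a known safe policy.

Several limitations remain. The hidden factors grow quickly with the size of the CMDP, and we make no claim that the construction is practical. As in the standard CMDP formulation, costs are bounded in expectation, so an individual run may exceed a budget. It is open whether Theorem 3 holds for all rewards and budgets under Dirichlet priors, and whether ergodicity can be weakened to the assumption that the environment is communicating.

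## References

[Altman, 1999] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[Beier and Vöcking, 2006] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[Chen *et al.*, 2022] L. Chen, R. Jain, and H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. In *ICML*, 2022.

[Cover and Hellman, 1970] T. Cover and M. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 16(2), 1970.

[Duff, 2002] M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

[Dughmi *et al.*, 2017] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

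[Goreinov and Tyrtyshnikov, 2001] S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

[Hellman and Cover, 1970] M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

[Huber, 2016] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4), 2016.

[Jiang and Ye, 2024] J. Jiang and Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324, 2024.

[Kalagarla *et al.*, 2023] K. Kalagarla, R. Jain, and P. Nuzzo. Safe posterior sampling for constrained MDPs with bounded constraint violation. arXiv:2301.11547, 2023.

[Keane and O'Brien, 1994] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.

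[Kim *et al.*, 2012] D. Kim, K.-E. Kim, and P. Poupart. Cost-sensitive exploration in Bayesian reinforcement learning. In *NIPS*, 2012.

[Kutay *et al.*, 2026] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[Lee *et al.*, 2017] J. Lee, Y. Jang, P. Poupart, and K.-E. Kim. Constrained Bayesian reinforcement learning via approximate linear programming. In *IJCAI*, 2017.

[Leighton and Rivest, 1986] F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6), 1986.

[Liau *et al.*, 2018] D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. In *AISTATS*, 2018.

[Lovász and Winkler, 1995] L. Lovász and P. Winkler. Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics*, 2, 1995.

[Mossel and Peres, 2005] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25(6), 2005.

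[Niazadeh *et al.*, 2021] R. Niazadeh, R. Paes Leme, and J. Schneider. Combinatorial Bernoulli factories: Matchings, flows, and other polytopes. In *STOC*, 2021.

[Provodin *et al.*, 2024] D. Provodin, M. Kaptein, and M. Pechenizkiy. Efficient exploration in average-reward constrained reinforcement learning: Achieving near-optimal regret with posterior sampling. In *ICML*, 2024.
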